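# The Sample Complexity of Entropy Minimization for Compositional Generalization: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A structurally aligned network generalizes compositionally when its hidden representations are unambiguous and minimized (Li, 2025). The proposed way to minimize them is to minimize their entropy, using Gaussian noise and a quadratic activity penalty. We ask how much random training data this method needs as the composition gets deeper. We answer the question for the $n$-input version of Li's XOR example, where $O(n)$ samples determine the minimized representation. Minimizing total entropy has a sharp threshold at $2^{\sqrt{2n}}$ samples, up to a polynomial factor. For the Gaussian regularizer with wide hidden nodes, the threshold rises to $2^{(1+o(1))\sqrt{2n\log_2 n}}$. In both cases, the test accuracy of every minimizer jumps from chance to one as the constant in the exponent crosses $\sqrt2$. Replacing the penalty $\|h\|^2$ by $\exp\|h\|^2$ gives polynomial sample complexity, however wide the hidden nodes are.

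## 1 Introduction

The appeal of compositional generalization is that a few samples should determine a function on exponentially many inputs. Li (2025) characterizes provable compositional generalization by a condition called AS-UMR. The model must have the task's structure, and on the training data the values of each hidden node must correspond bijectively to the true intermediate values.

To reach this condition, Li proposes minimizing the entropy of the hidden nodes. The proposal is implemented by adding Gaussian noise to each node and penalizing its squared norm, and it is illustrated on $(x_1\oplus x_2)\oplus x_3$. Its guarantee assumes that the training data have been prepared so that minimum entropy implies unambiguity.

We ask how many random samples this takes when the example has $n$ inputs. The model is the aligned chain, which reads one input per component, and the training set consists of $T$ uniform samples. If every hidden node is restricted to two values, $10n$ samples suffice (Lemma 1). Entropy minimization needs far more. Throughout, $\log$ has base 2.

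**Theorem 1 (Threshold for Entropy Minimization).** *With high probability, the following holds for every chain that fits the training data with least total entropy (Definition 3).*

*(a) If $n\le T\le n^{-3}\,2^{\sqrt{2n}}$, it is wrong on some unseen input. If $\log T=(c+o(1))\sqrt n$ for a constant $0<c<\sqrt2$, its test accuracy is $1/2+o(1)$.*

*(b) If $T\ge n^{9}\,2^{\sqrt{2n}}$, it satisfies AS-UMR and is correct on all $2^n$ inputs.*

The threshold is where two costs meet.

1. **Computing** carries one bit through every node, for about $n$ bits in total.
2. **Memorizing** ignores most of the input and then collects bits until it recognizes the sample. It costs about $1+2+\dots+\log T\approx\frac12\log^2T$ bits.

The main work is to prove that no other way of memorizing, and no mixture of memorizing and computing, is appreciably cheaper.

The paper makes three contributions.

1. A *sharp threshold for entropy minimization* (Theorem 1), with exact recovery above it.
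2. A *sharp threshold for the Gaussian regularizer* (Theorem 2), at $\log T\sim\sqrt{2n\log n}$. The regularizer is therefore not interchangeable with entropy minimization. At $\log T\sim\sqrt{n\log n}$, entropy minimization is exact while the regularizer performs at chance.
3. A *modified penalty* with polynomial sample complexity for every chain task with polynomially many intermediate values (Theorem 3).

## 2 Definitions and Assumptions

Appendix A lists the recurring symbols.

### 2.1 Setting Definitions

An input is $x\in\{0,1\}^n$. The true intermediate values are $z_t=x_1\oplus\dots\oplus x_t$, and the label is $y=z_n$. The $T$ training inputs are independent and uniform, and $\ell=\log T$.

We write $P_{\rm tr},E_{\rm tr}$ when the input is a uniformly chosen training sample, and $P_{\rm te},E_{\rm te}$ when it is a fresh sample. Both include any randomness of the model. The error probabilities are ${\rm err}_{\rm tr}$ and ${\rm err}_{\rm te}$. Limits are taken as $n\to\infty$. "With high probability" refers to the training set.

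**Definition 1 (Chain).** A *chain* has a constant $h_0$, hidden nodes $h_t=f_t(h_{t-1},x_t)$ for $1\le t\le n-1$, and output $\hat y=f_n(h_{n-1},x_n)\in\{0,1\}$. It is *exact* if it is correct on all inputs and each $h_t$ is a bijective relabeling of $z_t$.

For $n=3$ this is Li's architecture, with $h_1$ the embedding of $x_1$. An exact chain satisfies AS-UMR once every possible pair $(z_{t-1},x_t)$ occurs in training, which holds with high probability for $T\ge n$.

**Definition 2 (Noisy Chain).** A *noisy chain* of width $d$ has
$$m_t=f_t(h_{t-1},x_t)\in\mathbb R^d,\qquad h_t=m_t+G_t\qquad(1\le t\le n-1),$$
with independent standard Gaussian vectors $G_t$. Its last component outputs a distribution $\hat p$ on $\{0,1\}$, and $\hat y$ is the likelier label, with ties going to 0.

### 2.2 Objective Definitions

**Definition 3 (Total Entropy).** Let $H_t$ be the entropy of $h_t$ under $P_{\rm tr}$, in bits. The *total entropy* of a chain is $H=\sum_{t=1}^{n-1}H_t$.

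We use the sum because Li's training loss adds one penalty per component. Section 5.1 treats Li's component-wise notion of minimality.

**Definition 4 (Regularized Objective).** For a noisy chain and $\lambda>0$, let
$$J=E_{\rm tr}[-\ln\hat p(y)]+\lambda W,\qquad W=\frac1{2\ln2}\sum_{t=1}^{n-1}E_{\rm tr}\|m_t\|^2 .$$
A *near-minimizer* has $J\le(1+o(1))\inf J$, for any prescribed $o(1)$ term.

After rescaling, this is Li's regularizer with noise variance $\alpha$, penalty weight $\beta$, and $\lambda=2\alpha\beta\ln2$.

### 2.3 Assumptions

**Assumption 1 (Unrestricted Components).** The $f_t$ are arbitrary measurable functions and are not shared between positions.

**Assumption 2 (Noise at Test Time).** Noisy chains are evaluated with their noise on.

Li removes the noise at inference. Under Assumption 1, however, a noiseless run evaluates $f_2,\dots,f_n$ on a null set, where the objective places no constraint on them.

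## 3 Derivations

This section derives Theorem 1. The proofs are in Appendix B. We begin with the benchmark.

**Lemma 1 (Two-Valued Chains).** *A chain with at most two values per hidden node and ${\rm err}_{\rm te}<1/4$ is exact. If $T\ge10n$, then with high probability every two-valued chain that fits the training data is exact.*

An *indexed chain* is a chain whose hidden values are positive integers $I_t$, with $I_0=1$. A *random* indexed chain is drawn from a distribution that may depend on the training set, independently of the input on which it is then run.

Given sets $C_1,\dots,C_{n-1}$, a run *exits* at the first $t$ with $I_t\notin C_t$. Let $A_t$ be the event that it has not exited by node $t$. Put $A=A_{n-1}$ and $\mu=1-P_{\rm tr}(A)$.

**Definition 5 (Core).** For an integer $\kappa\ge1$, the *core* $C_t$ consists of the values obtained by starting from an index $i\le2^{\kappa-j}$ at node $t-j$ and reading any $j$ bits, for some $0\le j\le\min(\kappa,t)$.

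A component receives only one new bit, so leaving the core requires a long sequence of large indices.

**Lemma 2 (Cost of an Exit).** *The core has $|C_t|\le(\kappa+1)2^\kappa$. If a run exits it at node $t$, then for every integer $0\le b\le\kappa$,*
$$\sum_{s\le t}(\log I_s-b)_+\ge\tfrac12(\kappa-b)^2 .$$
*In particular, $R_b:=\sum_tE_{\rm tr}(\log I_t-b)_+\ge\frac12\mu(\kappa-b)^2$.*

Until they exit, training runs and test runs behave alike.

**Lemma 3 (Transfer).** *Let the samples be i.i.d. from any distribution on $\{0,1\}^n\times\{0,1\}$. Fix an integer $K\ge1$ and set*
$$\eta=\sqrt{\frac{2(n+1)(K+2)\ln(K+2)+n}{2T}} .$$
*With probability at least $1-2e^{-n}$, for all random indexed chains and all sets with $|C_t|\le K$, the training and test expectations of each of the following differ by at most $\eta$:*
$$\mathbf 1_{A_{t-1}}\,g(I_{t-1},x_t)\quad(1\le t\le n,\ 0\le g\le1),\qquad\mathbf 1_A\mathbf 1_{\hat y\ne y}.$$
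*The sets $C_t$ and the function $g$ may depend on the realized chain. In particular, ${\rm err}_{\rm te}\le{\rm err}_{\rm tr}+\mu+2\eta$.*

In Theorems 1 and 2, we apply this lemma only when $\ell=\Omega(\sqrt n)$, and we use the core with
$$\kappa=\min\{n,\lfloor\ell-8\log n\rfloor\}.$$
Then $\eta=O(n^{-5/2})$. We work on the event that the conclusion of Lemma 3 holds.

Step $t\le n-1$ of a run is an *erasure* if $f_t(I_{t-1},0)=f_t(I_{t-1},1)$. Let $\mathcal E$ be the event that some step is an erasure.

**Lemma 4 (Erasure).** *We have $P_{\rm te}(A\cap\mathcal E)\le2\,{\rm err}_{\rm tr}+2\eta$. If $P_{\rm te}(\mathcal E)=1-o(1)$, then ${\rm err}_{\rm te}=1/2+o(1)$.*

Memorization does not by itself imply poor test accuracy. A chain could recognize training samples early and compute XOR correctly on all other inputs. The next lemma excludes this for a chain that forgets its past and can afford only one exit.

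**Lemma 5 (Late Exit).** *Let $b=o(\kappa)$. Suppose a random indexed chain has ${\rm err}_{\rm tr}=o(1)$ and $R_b\le(1+o(1))\kappa^2/2$. Suppose also that, for some $b<r<n$ and some function $\psi$ drawn together with the chain,*
$$P_{\rm tr}\big(I_r=\psi(x_{r-b+1},\dots,x_r)\big)=1-o(1).$$
*Then $A_r$ has probability $1-o(1)$ under both $P_{\rm tr}$ and $P_{\rm te}$.*

To apply these lemmas to a deterministic chain, index the values at each node in decreasing order of their training frequency $p_t$. Put
$$\iota_t=-\log p_t(I_t),\qquad q_t=1-p_t(1),\qquad B_t=E_{\rm tr}\min(\iota_t,2).$$

**Lemma 6 (Entropy Accounting).** *A chain that fits the training data satisfies*
$$H\ge\sum_tB_t+R_2,\qquad B_t\ge\min(1,2q_t),\qquad2q_t\ge1-\mu-5\eta .$$
*Consequently,*
$$H\ge(n-1)(1-\mu-5\eta)+\tfrac12\mu(\kappa-2)^2.\tag{1}$$

### 3.1 Necessity

Let $L=\lceil2\ell+\log n\rceil$, and let $w_j$ denote the first $j$ of the last $L$ input bits. The *lookup chain* is constant through node $n-L$. At step $n-L+j$ it does the following.

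- If at least two training samples have the string $w_j$, it is *open* and stores $w_j$.
- Otherwise it becomes *closed* and stores the label of the only such sample, or 0 if there is none.
- Once closed, it keeps its label, which becomes the output. A run still open at the end outputs 0.

Let $u_j$ be the fraction of training samples that are open after $j$ of these bits.

**Lemma 7 (Lookup Chain).** *Let $\ell=o(n)$. With high probability, the lookup chain fits the training data, $\sum_{j>\lceil\ell\rceil}u_j\le\log n$, and its total entropy is at most $\frac12(\ell+2\log n)^2$.*

Below the threshold, this is cheaper than every correct chain. When $c<\sqrt2$, inequality (1) also shows that a minimizer spends almost all its entropy on exits. Some node is then almost constant, and Lemma 5 carries this over to test inputs.

**Proposition 1 (Necessity).** *Theorem 1(a) holds.*

### 3.2 Sufficiency

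Above the threshold, inequality (1) forces $\mu=O(n^{-3/2})$. Each node then has two dominant values. These values lead only to one another, so Lemma 1 applies.

**Proposition 2 (Sufficiency).** *Theorem 1(b) holds.*

## 4 Gaussian Regularization

### 4.1 Quadratic Penalty

Noise changes the two costs unequally. Protecting one bit through $n$ noisy nodes costs about $\log n$ per node, in the units of $W$. The lookup chain sends long messages, which can be protected at almost no extra cost.

**Theorem 2 (Threshold for Gaussian Regularization).** *Let $\log T=(c+o(1))\sqrt{n\log n}$ for a constant $c>0$. With high probability:*

*(a) If $c<\sqrt2$, $d\ge n$, and $\lambda\ge2^{-\sqrt n}$, every near-minimizer with training error $o(1)$ has test accuracy $1/2+o(1)$. If also $\lambda n\log n\to0$, every near-minimizer has training error $o(1)$.*

*(b) If $c>\sqrt2$, $d\ge1$, $\lambda=n^{-1-o(1)}$, and $\lambda n\log n\to0$, every near-minimizer has test accuracy $1-o(1)$.*

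For example, both parts apply with $d=n$ and $\lambda=1/(n\log^2n)$.

We turn a noisy chain into a random indexed chain using the Poisson functional representation (Li and El Gamal, 2018). Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $\varphi_m(z)=e^{\langle m,z\rangle-\|m\|^2/2}$. Take i.i.d. $Z_i\sim\gamma$ and, independently, the arrival times $\tau_1<\tau_2<\cdots$ of a unit-rate Poisson process. Define
$$I(m)=\arg\min_i\ \tau_i/\varphi_m(Z_i).$$
The following properties are known (see Section 6). We write $Q$ for the standard normal tail.

**Lemma 8 (Poisson Indexing).** *The vector $Z_{I(m)}$ is Gaussian with mean $m$ and identity covariance. Moreover,*
$$E[I(m)-1\mid Z_{I(m)}]\le\varphi_m(Z_{I(m)}),\qquad P\big(I(m)=I(m')\big)\ge Q(\|m-m'\|/2).$$

Give node $t$ an independent copy $\omega_t$ of this construction, and set $I_t=I(m_t)$ and $h_t=Z_{I_t}$. For each input, the run has the law in Definition 2. Given $\omega=(\omega_t)$, the model is an indexed chain, and $m_t$ is a function of $(I_{t-1},x_t)$. For noisy chains, put
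$$b=\lceil n^{1/4}\rceil,\qquad e_t=\|m_t\|^2,\qquad B=\frac1{2\ln2}\sum_tE_{\rm tr}\min(e_t,4\ln n).$$
In the next three lemmas, $T$ is as in Theorem 2.

**Lemma 9 (Energy Accounting).** *If ${\rm err}_{\rm tr}=o(1)$ and $W=O(n\log n)$, then*
$$W\ge B+R_b-o(n\log n),\qquad B\ge(1-\mu)\,n\log n-o(n\log n).$$
*Consequently,*
$$W\ge(1-\mu)\,n\log n+\tfrac12\mu\ell^2-o(n\log n).\tag{2}$$

**Lemma 10 (Achievable Costs).** *Under the hypotheses of Theorem 2(a), with high probability $\inf J\le(1+o(1))\lambda\ell^2/2$. Under those of Theorem 2(b), $\inf J\le(1+o(1))\lambda n\log n$.*

**Lemma 11 (Forgetting).** *If $B=o(n\log n)$, a function $\psi$ as in Lemma 5 exists for some $n/2\le r<n$.*

### 4.2 Exponential Penalty

Memorization wins because a short burst of high energy costs less than a long stretch of moderate energy. A steeper penalty prevents this. Define
$$J_{\exp}=E_{\rm tr}[-\ln\hat p(y)]+\lambda\sum_{t=1}^{n-1}E_{\rm tr}\exp\|m_t\|^2 .$$

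**Theorem 3 (Polynomial Sample Complexity).** *Let the inputs have any distribution, and let the labels be computed by any chain with at most $k$ values per node. Take $d\ge k$, $\lambda=(nk)^{-6}$, and $T\ge(nk)^8$. Then $\inf J_{\exp}=o(1)$, and with high probability every noisy chain with $J_{\exp}=o(1)$ has test error $o(1)$.*

We have not optimized the exponents.

## 5 Discussion

### 5.1 Component-wise Minimum Entropy

Li says that a model has *component-wise minimum entropy* if no component can lower its own entropy, with the others fixed, without raising the training loss. For the 0–1 loss, this criterion admits failing models at much larger sample sizes.

**Proposition 3 (Component-wise Minima).** *If $n\le T=o(2^{n/2})$, then with high probability some chain fits the training data, has component-wise minimum entropy, and has test accuracy $1/2$.*

Our results are consistent with Li's guarantee. They show that its hypothesis on the training data is expensive to meet by random sampling.

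### 5.2 The Shape of the Graph

Every bracketing of XOR gives a structurally aligned model. The balanced one needs many more samples than the chain.

**Proposition 4 (Balanced Trees).** *Let $n$ be a power of two, and let the model be the balanced binary tree on the inputs. If $n\le T\le2^{n/(5\log n)}$, then with high probability every fitting model of least total hidden-node entropy is wrong on some unseen input.*

### 5.3 Scope and Future Work

The results concern global minimizers and near-minimizers, and do not describe gradient descent. The failure results use components large enough to store the training set, and Theorem 2(a) uses wide nodes. Weight sharing, parameter limits, or designed training sets may lower the sample complexity. We have not determined the threshold for general trees or for small $d$.

## 6 Related Work

### Compositional Generalization and Compression

The closest work is Li (2025), whose regularizer comes from Li et al. (2019). Its guarantee is conditional on the data and on minimum entropy being reached, and it gives no sample bound. Dankers and Titov (2022) study bottlenecks in tree-structured networks empirically. Chang et al. (2025) prove a tight data scaling law for pattern matching on two-hop tasks as the vocabulary grows. Our parameter is depth, and our learner minimizes an objective.

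The idea of a critical dataset size at which computing becomes cheaper than memorizing appears in the account of grokking by Varma et al. (2023), where the cost is the parameter norm. Theorems 1 and 2 prove such a transition for representation costs and locate it.

### Recent Theoretical Work

The quantity $W$ is a sum of variational information bottleneck penalties (Alemi et al., 2017). Compression at one layer does not ensure generalization when the encoder is learned (Hafez-Kolahi et al., 2019). Kawaguchi et al. (2023) therefore add a term for the complexity of the encoder, which Yang et al. (2026) bound by a description length. Fathollah Pour and Ashtiani (2023) bound the sample complexity of noisy recurrent networks by their number of weights. These upper bounds do not locate a threshold for unrestricted components. We know of no earlier determination of either threshold.

### Tools

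Lemma 3 and the second part of Lemma 1 are Occam arguments (Blumer et al., 1987). The index bound in Lemma 8 is from Li and El Gamal (2018) and Li and Anantharam (2021). Its collision bound is a weak form of one by Angel and Spinka (2019). Maass and Orponen (1998) reduce noisy analog computation to finite automata. Polyanskiy and Wu (2016) show how cascades of power-limited Gaussian channels lose information, which is the phenomenon behind Lemmas 9 and 11.

## 7 Conclusion

On the $n$-input XOR chain, linearly many samples determine the minimized representation. Entropy minimization finds it at about $2^{\sqrt{2n}}$ samples, and its Gaussian implementation generalizes at about $2^{\sqrt{2n\log n}}$. Both thresholds arise because the cost of computing grows with depth while the cost of memorizing does not. An exponential activity penalty restores polynomial sample complexity.

## Appendix A: List of Symbols

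| Symbol | Description |
|---|---|
| $T,\ \ell$ | Number of training samples, and $\log T$ |
| $H,\ W$ | Total entropy, and total energy divided by $2\ln2$ |
| $I_t,\ C_t,\ \kappa$ | Index and core at node $t$, and the core parameter |
| $A_t,\ A$ | No exit by node $t$, and no exit at all |
| $\mu,\ \eta$ | Training probability of an exit, and transfer error |
| $\mathcal E$ | Some step is an erasure |
| $R_b$ | $\sum_tE_{\rm tr}(\log I_t-b)_+$ |
| $B_t,\ B$ | Capped entropy at node $t$, and capped version of $W$ |

## Appendix B: Proofs

We take $n$ sufficiently large throughout.

### B.1 Proofs in Derivations Section

**Proof of Lemma 1.** Name the hidden values 0 and 1. If $h_1$ is constant, the output ignores $x_1$ and the error is $1/2$. If $f_t(\cdot,a)$ is constant for some $t\ge2$ and some bit $a$, the output ignores $x_1$ whenever $x_t=a$, and the error is at least $1/4$.

Hence $h_1$ is a relabeling of $x_1$, and $f_t(h,a)=h\oplus c_ta\oplus c_t'$ for $t\ge2$. The output is affine over $\mathbb F_2$. An affine function other than XOR has error at least $1/2$. So the output is XOR, every $c_t$ equals 1, and the chain is exact.

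There are at most $16^n$ two-valued chains. The probability that an inexact one fits the data is at most $16^n(3/4)^{10n}\to0$. ∎

**Proof of Lemma 2.** Each $j$ contributes at most $2^{\kappa-j}2^j$ values to $C_t$. Suppose $I_t\notin C_t$. Then $t>\kappa$, since otherwise the choice $j=t$ and $I_0=1$ would put $I_t$ in $C_t$. By the definition of the core, $\log I_{t-j}>\kappa-j$ for all $0\le j\le\kappa$. The sum is therefore at least $\sum_{j=0}^{\kappa-b}(\kappa-b-j)\ge(\kappa-b)^2/2$. ∎

**Proof of Lemma 3.** Consider the programs that read $x_1,\dots,x_n,y$ in order, with $K+2$ states per layer and fixed initial and accepting states. There are at most $(K+2)^{2(K+2)(n+1)}$ of them. By Hoeffding's inequality and a union bound, with probability at least $1-2e^{-n}$ each has training and test acceptance probabilities within $\eta$.

Fix an indexed chain and a set $S$. Such programs recognize the events $A_{t-1}\cap\{(I_{t-1},x_t)\in S\}$ and $A\cap\{\hat y\ne y\}$. They follow the run while it stays in the sets $C_s$, and use the two extra states to accept and reject. Integrating over the level sets of $g$ gives the claim for a fixed chain. Averaging gives it for random chains. Finally,
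$${\rm err}_{\rm te}\le P_{\rm te}(A,\ \hat y\ne y)+P_{\rm te}(A^c)\le({\rm err}_{\rm tr}+\eta)+(\mu+\eta).\qquad∎$$

**Proof of Lemma 4.** Fix the chain. On $\mathcal E$, flip the input bit at the first erasure. This preserves every hidden value, the first erasure, and the output, but changes the label. It is an involution of both $\mathcal E$ and $A\cap\mathcal E$. Exactly half of the inputs in each set are therefore misclassified. The second claim follows, and Lemma 3 gives
$$P_{\rm te}(A\cap\mathcal E)\le2P_{\rm te}(A,\ \hat y\ne y)\le2\,{\rm err}_{\rm tr}+2\eta .\qquad∎$$

**Proof of Lemma 5.** Define a second random indexed chain. It has index 1 through node $r-b$, and then stores the next $b$ bits using indices at most $2^b$. From step $r+1$ on, it runs the original chain from the value $\psi(x_{r-b+1},\dots,x_r)$.

With training probability $1-o(1)$, the two chains agree on the output and on all nodes after $r$. The second chain thus has training error $o(1)$. Its first step is always an erasure. By Lemmas 4 and 3, it exits its own core with training probability $1-o(1)$.

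Its terms $(\log I_t-b)_+$ vanish for $t\le r$, so the whole cost in Lemma 2 is paid after $r$. For the original chain this gives
$$\sum_{t>r}E_{\rm tr}(\log I_t-b)_+\ge(1-o(1))\kappa^2/2 .$$
The sum over $t\le r$ is therefore $o(\kappa^2)$. Lemma 2 and Markov's inequality give $P_{\rm tr}(A_r)=1-o(1)$. Lemma 3 transfers this to $P_{\rm te}$. ∎

**Proof of Lemma 6.** The ordering gives $p_t(i)\le1/i$, so $\iota_t\ge\log I_t$. The first inequality follows from $H_t=E_{\rm tr}\iota_t$ and $\iota_t=\min(\iota_t,2)+(\iota_t-2)_+$.

For the second inequality, there are three cases.

- If $q_t\ge1/2$, then always $\iota_t\ge1$.
- If $q_t\le1/4$, then $\iota_t\ge2$ whenever $I_t\ne1$.
- Otherwise, $B_t\ge(1-q_t)\log\frac1{1-q_t}+q_t\log\frac1{q_t}\ge2q_t$, by concavity of the binary entropy.

For the third, Lemmas 3 and 4 give $P_{\rm te}(A\setminus\mathcal E)\ge1-\mu-3\eta$. The event "$A_{t-1}$ holds and step $t$ is not an erasure" contains $A\setminus\mathcal E$ and depends only on $x_1,\dots,x_{t-1}$. On this event, at least one value of $x_t$ gives $I_t\ne1$. Hence
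$$q_t\ge P_{\rm te}(A_{t-1},\ I_t\ne1)-\eta\ge\tfrac12(1-\mu-5\eta).$$
Combining the three inequalities with Lemma 2 gives (1). ∎

**Proof of Lemma 7.** The $T$ strings $w_L$ are distinct with probability at least $1-T^22^{-L}\ge1-1/n$. In that case the chain fits the data.

The expectation of $u_j$ is at most $T2^{-j}$. So $\sum_{j>\lceil\ell\rceil}u_j$ has expectation at most 1, and it is at most $\log n$ with high probability.

Node $n-L+j$ is a function of $w_j$, so its entropy is at most $j$. Its entropy is also at most $\log3+u_j\ell$. Indeed, its *status* (open, closed with 0, or closed with 1) has three values, and there are at most $T$ open strings. Thus
$$H\le\tfrac12(\ell+1)(\ell+2)+L\log3+\ell\log n\le\tfrac12(\ell+2\log n)^2.\qquad∎$$

**Proof of Proposition 1.** *An error exists.* If $\ell\le\sqrt{2n}-3\log n$, Lemma 7 shows that every minimizer has $H\le n-\sqrt n$.

In a chain that is correct on all inputs, $h_t$ determines $z_t$. Otherwise, appending a common suffix to two prefixes would give an error. The binary entropy of $p$ is at least $4p(1-p)$, so such a chain has
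$$H\ge n-1-\sum_t\big(2P_{\rm tr}(z_t=1)-1\big)^2.$$
The sum has expectation $(n-1)/T\le1$, so it is at most $\log n$ with high probability. Every correct chain then has $H\ge n-1-\log n$, and none is a minimizer.

*Accuracy is at chance.* Let $\ell\sim c\sqrt n$ with $0<c<\sqrt2$, and put $M=\ell^2/2\sim c^2n/2$. Then $\kappa\sim\ell$, and a minimizer has $H\le(1+o(1))M$. Inequality (1) gives $(1-\mu)(n-M)\le o(n)$, so $\mu=1-o(1)$.

Lemmas 2 and 6 now give $R_2\sim M$ and $\sum_tB_t=o(n)$. Some node $r\ge3$ therefore has $B_r=o(1)$, and hence $q_r=o(1)$.

Lemma 5 with $b=2$ and $\psi\equiv1$ gives $P_{\rm tr}(A_r,\ I_r=1)=1-o(1)$. By Lemma 3, $P_{\rm te}(I_r=1)=1-o(1)$. When step $r$ is not an erasure, $I_r\ne1$ has conditional test probability at least $1/2$. Thus $P_{\rm te}(\mathcal E)=1-o(1)$, and Lemma 4 completes the proof. ∎

**Proof of Proposition 2.** Here $\kappa-2\ge\sqrt{2n}+1$, so $\frac12(\kappa-2)^2\ge n+\sqrt{2n}$. An exact chain has $H\le n-1$, and therefore so does every minimizer. Inequality (1) gives $\mu\sqrt{2n}\le5\eta n$, so $\mu=O(n^{-3/2})$.

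By Lemma 6, every $H_t\ge1-O(n^{-3/2})$. Since their sum is at most $n-1$, every $H_t\le1+O(n^{-1/2})$.

Lemma 6 also gives $p_t(1)\le1/2+o(1)$. Hence $\iota_t\ge1-o(1)$ on every training sample, while $\iota_t\ge\log3$ when $I_t\ge3$. It follows that, uniformly in $t$,
$$P_{\rm tr}(I_t\ge3)=o(1),\qquad p_t(1)=\tfrac12+o(1),\qquad p_t(2)=\tfrac12+o(1).$$
Since $\mu=o(1)$, Lemma 3 gives the same estimates under $P_{\rm te}$.

For $t\ge2$, each pair $(I_{t-1},x_t)\in\{1,2\}\times\{0,1\}$ therefore has test probability $1/4+o(1)$. None of these pairs can lead to $I_t\ge3$. Likewise, neither value of $x_1$ leads to $I_1\ge3$. By induction, the chain is two-valued on all inputs. Its test error is at most $\mu+2\eta=o(1)$, so it is exact by Lemma 1. ∎

Propositions 1 and 2 prove Theorem 1.

### B.2 Proofs in Gaussian Regularization Section

**Proof of Lemma 8.** The points $(Z_i,\tau_i)$ form a Poisson process of intensity $\gamma\otimes ds$. A point $(z,s)$ is selected for $m$ exactly when the region
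$$\{(z',s'):s'<s\,\varphi_m(z')/\varphi_m(z)\}$$
contains no point. This region has measure $s/\varphi_m(z)$.

By the Mecke formula, the selected point has density $e^{-s/\varphi_m(z)}$ with respect to $\gamma\otimes ds$. So $z$ has law $\varphi_m\gamma$, and given $z$, the time $s$ has mean $\varphi_m(z)$. Given the selected point, the other points form a Poisson process outside the region. On average, at most $s$ of them arrive earlier. This proves the first two claims.

The union of the regions for $m$ and $m'$ has measure at most $2s/\min(\varphi_m(z),\varphi_{m'}(z))$. Integrating again gives
$$P\big(I(m)=I(m')\big)\ge\tfrac12\int\min(\varphi_m,\varphi_{m'})\,d\gamma=Q(\|m-m'\|/2).\qquad∎$$

**Proof of Lemma 9.** *Large indices cost energy.* We have $(\log I-b)_+\le\log(1+2^{-b}(I-1))$. Lemma 8 and Jensen's inequality give
$$E[(\log I_t-b)_+\mid m_t,h_t]\le1+(\log\varphi_{m_t}(h_t)-b)_+ .$$
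Given $m_t$, we can write $\ln\varphi_{m_t}(h_t)=e_t/2+\sqrt{e_t}\,G$ with $G$ standard normal. Since $b\ln2\ge2\ln n$ and $EG_+<\ln2$,
$$E[(\log I_t-b)_+\mid m_t]\le\frac{(e_t-4\ln n)_+}{2\ln2}+1+\sqrt{e_t}.$$
Summing and applying Cauchy–Schwarz gives
$$R_b\le W-B+n+\sqrt{2nW}=W-B+o(n\log n).$$

*Avoiding erasures costs energy.* Fix $0<\delta<1$. Call step $t$ *weak* if the average of $\|f_t(h_{t-1},0)\|^2$ and $\|f_t(h_{t-1},1)\|^2$ is at most $2(1-\delta)\ln n$. Weakness is determined before $x_t$ and $\omega_t$ are revealed.

At a weak step, half the distance between the two means is at most $\sqrt{2(1-\delta)\ln n}$. By Lemma 8, the step is an erasure with conditional probability at least
$$p=Q\big(\sqrt{2(1-\delta)\ln n}\big)=n^{-1+\delta-o(1)}.$$
Conditioning successively at the weak steps gives, for every fixed $\theta>0$,
$$P_{\rm te}(\text{at least }\theta n\text{ weak steps and no erasure})\le(1-p)^{\theta n}=o(1).\tag{3}$$

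At a step that is not weak, the average of $\min(e_t,4\ln n)$ over the two values of $x_t$ is at least $2(1-\delta)\ln n$. Applying Lemma 3 to $g=\min(e_t,4\ln n)/(4\ln n)$ yields
$$B\ge(1-\delta)\log n\sum_tP_{\rm te}(A_{t-1},\ \text{step }t\text{ is not weak})-o(1).\tag{4}$$

Lemmas 3 and 4 give $P_{\rm te}(A\setminus\mathcal E)\ge1-\mu-o(1)$. By (3) with $\theta=\delta$, the sum in (4) is at least $(1-\mu)(1-\delta)n-o(n)$. Since $\delta$ is arbitrary, the bound on $B$ follows. Inequality (2) then follows from Lemma 2, because $\kappa-b\sim\ell$. ∎

**Proof of Lemma 10.** *Memorizing.* We implement the lookup chain on the event in Lemma 7. Put $\Lambda=2\sqrt n=o(\ell)$ and $\rho=n^{-1/8}$. There are $T$ unit vectors in $\mathbb R^{n-1}$ with pairwise inner products at most $\rho$. Indeed, normalized random sign vectors fail with probability at most $T^2e^{-\rho^2(n-1)/2}<1$.

Set $m_t=0$ for $t\le n-L$. At node $n-L+j$, the first coordinate encodes the status as one of $0,\pm2\sqrt{2\Lambda}$. Rounding recovers it except with probability at most $2e^{-\Lambda}$.

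A closed state sets the other coordinates to zero. There are at most $N_j=\min(2^j,T)$ open strings. Encode each by its own unit vector, scaled to length $a_j$, where
$$(1-\rho)a_j=\sqrt{2\ln N_j+2\Lambda}+\sqrt{2\Lambda}.$$
The next component chooses the string whose unit vector has the largest inner product with the noisy node. The correct inner product exceeds $a_j-\sqrt{2\Lambda}$ except with probability at most $e^{-\Lambda}$. By a union bound, all the others are below this value except with probability at most $e^{-\Lambda}$.

A run thus contains a decoding error with probability at most $4Le^{-\Lambda}$. Uniformly in $j$, we have $a_j^2/(2\ln2)=\log N_j+o(\ell)$. Every node has energy $O(\ell)$ even after an error. Therefore
$$W\le\sum_{j\le\lceil\ell\rceil}j+\ell\sum_{j>\lceil\ell\rceil}u_j+o(\ell^2)=(1+o(1))\ell^2/2 .$$
Assign probability $1-e^{-\Lambda}$ to the decoded label. The cross-entropy is then $O(L\Lambda e^{-\Lambda})=o(\lambda)$.

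*Computing.* Encode the running XOR as $\pm a$ in one coordinate, with $a^2=2\ln((\ln n)/\lambda)\sim2\ln n$, and decode by sign. Then $W\sim n\log n$. Some sign flips with probability at most $\varepsilon=n\lambda/\ln n=o(1)$. Assign probability $1-\varepsilon$ to the computed label. The cross-entropy is at most $2\varepsilon+\varepsilon\ln(1/\varepsilon)=O(n\lambda)$. ∎

**Proof of Lemma 11.** The second half of the chain contains $\Omega(n/b)$ disjoint blocks of $b$ hidden nodes. One of them, say $r-b+1,\dots,r$, satisfies
$$\sum_{t=r-b+1}^rE_{\rm tr}\min(e_t,4\ln n)=o(b\ln n).$$
Let $v(x)=(x_{r-b+1},\dots,x_r)$. For each string $v$ that occurs in training, choose a sample $x^v$ uniformly among those with that string, independently of $\omega$. Let $\psi(v)$ be the index at node $r$ on input $x^v$. Set $\psi(v)=1$ for all other strings.

Draw a training sample $x$ and put $x'=x^{v(x)}$. Then $x'$ is also a uniform training sample independent of $\omega$. Run both inputs with the same $\omega$.

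By Markov's inequality, with probability $1-o(1)$ each run has at most $b/4$ steps in the block with $e_t>(\ln n)/10$. In that case, both energies are at most $(\ln n)/10$ in at least $b/2$ steps.

Whether step $t$ has this property is determined before $\omega_t$ is revealed. If it does, Lemma 8 makes the two indices equal with conditional probability at least
$$Q\big(\sqrt{(\ln n)/10}\big)=n^{-1/20-o(1)}.$$
Since $b\ge n^{1/4}$, the runs meet inside the block with probability $1-o(1)$. They read the same bits there, so they stay together through node $r$. Thus $I_r=\psi(v(x))$ with probability $1-o(1)$. ∎

**Proof of Theorem 2.** Put $M=\ell^2/2\sim(c^2/2)\,n\log n$. A wrong prediction has cross-entropy at least $\ln2$, so ${\rm err}_{\rm tr}\le J/\ln2$.

*(a)* By Lemma 10, a near-minimizer has $W\le(1+o(1))M$. It also has $J=o(1)$ if $\lambda n\log n\to0$.

Assume ${\rm err}_{\rm tr}=o(1)$. Since $c<\sqrt2$, inequality (2) forces $\mu=1-o(1)$. Lemmas 2 and 9 then give $R_b\sim M$ and $B=o(n\log n)$. By Lemmas 11 and 5, $P_{\rm te}(A_r)=1-o(1)$ for some $r\ge n/2$.

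Take $\delta=1/2$ in (4). The expected number of test steps $t$ that are not weak and for which $A_{t-1}$ holds is $o(n)$. So with probability $1-o(1)$, a test run has at least $n/4$ weak steps. By (3), $P_{\rm te}(\mathcal E)=1-o(1)$. Lemma 4 gives test accuracy $1/2+o(1)$.

*(b)* By Lemma 10, a near-minimizer has ${\rm err}_{\rm tr}=o(1)$ and $W\le(1+o(1))n\log n$. Since $c>\sqrt2$, inequality (2) forces $\mu=o(1)$. Lemma 3 gives ${\rm err}_{\rm te}=o(1)$. ∎

**Proof of Theorem 3.** Encode the true intermediate values by coordinate vectors scaled to length $a$, where $a^2=4\ln(nk\ln n)$. Decode by the largest of these coordinates. Some node is decoded wrongly with probability at most $nke^{-a^2/4}=1/\ln n$.

Assigning probability $1-1/\ln n$ to the computed label gives cross-entropy $o(1)$. The penalty is at most $\lambda n(nk\ln n)^4=o(1)$. Hence $\inf J_{\exp}=o(1)$.

Now index any noisy chain by Lemma 8, and take $C_t=\{1,\dots,K\}$ with $K=(nk)^6=1/\lambda$. We have
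$$E[I_t-1\mid m_t]\le\int\varphi_{m_t}^2\,d\gamma=\exp\|m_t\|^2 .$$
Markov's inequality and a union bound give $\mu\le\lambda\sum_tE_{\rm tr}\exp\|m_t\|^2$. For $T\ge(nk)^8$, Lemma 3 has $\eta=o(1)$. Therefore
$${\rm err}_{\rm te}\le{\rm err}_{\rm tr}+\mu+2\eta\le J_{\exp}/\ln2+o(1).\qquad∎$$

### B.3 Proofs in Discussion Section

**Proof of Proposition 3.** With high probability, both values of $x_1$ occur in training and no two samples agree on $x_2,\dots,x_n$. Some fitting chain then has $H_1=0$.

Among fitting chains, choose one that minimizes $(H_1,\dots,H_{n-1})$ lexicographically. Only finitely many such vectors are possible. Changing $f_t$ alone preserves $H_1,\dots,H_{t-1}$, so it cannot lower $H_t$ while preserving the fit. This chain therefore has component-wise minimum entropy. Since $H_1=0$, it ignores $x_1$ and has test accuracy $1/2$. ∎

**Proof of Proposition 4.** Let $L=\lceil2\ell+\log n\rceil$, and fix a subtree with $L'\in[L,2L)$ leaves. With high probability, the training inputs are distinct on these leaves.

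Let each node strictly below the subtree's root pass on all the bits beneath it. Let that root look up the label, and let its ancestors copy the label. Make all other hidden nodes constant. Each level of the subtree has entropy at most $L'$, so the total entropy is at most $(L'+1)\log n\le(4/5+o(1))n$.

In a model that is correct on all inputs, each of the $n-2$ hidden nodes determines the XOR of the leaves beneath it. As in Proposition 1, with high probability every such model has total entropy at least $n-2-\log n$. None of them is a minimizer. ∎
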